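# STOCHASTIC EQUICONTINUITY VIA POSITIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of Theorem 1 of Andrews (1993). That theorem gives stochastic equicontinuity for m-dependent triangular arrays under Pollard's entropy condition and a moment condition on the envelope. The proof uses a routine measurability condition, and an example shows that the theorem is false without some such condition. The simplification is to replace each increment by its positive part. The empirical process then bounds its own random radius, and the usual second argument, for the class of squared increments, is not needed.

The companion bracketing result, Theorem 4 of Andrews (1993), is also proved, under its original entropy, moment, and dependence conditions. The proof chains along decreasing upper brackets and needs no adaptive truncation.

## 1. INTRODUCTION

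The applications in Andrews (1993) rest on two stochastic equicontinuity theorems. The first, which we take to be the main theorem of that paper, assumes the uniform entropy condition of Koltchinskii (1981) and Pollard (1982). The second assumes the bracketing condition of Ossiander (1987). Andrews derives them from Pollard (1990, Sec. 10) and Pollard (1989), respectively. This paper proves both from first principles. For the first, we make explicit a measurability condition of the kind that symmetrization proofs require.

The standard proof of the first theorem has two parts. Symmetrization and chaining bound the increments of the empirical process in terms of their *sample* $L^2$ norms. One must then show that these norms are uniformly small when the *population* norms are small. This is done by analyzing a second empirical process, indexed by the squared increments. See Pollard (1990, Sec. 10) and van der Vaart and Wellner (1996, Thms. 2.5.2 and 2.11.1). Recent expositions include Han (2024, Sec. 4.5) and Sen (2026, Sec. 11.2).[1]

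We eliminate the second process. Every increment is a difference of two positive parts, so it suffices to consider functions $h$ with $0\le h\le F$, where $F$ is an envelope. Such functions satisfy $h^2\le Kh+F^2 1(F>K)$. The sample mean of $h^2$ is therefore controlled by the sample mean of $h$, and hence by the very process being bounded.

The standard proof of the second theorem truncates at every level of the chain so that Bernstein's inequality applies. We approach each function from above by a decreasing sequence instead. Every link after the first is then nonpositive. A centered sum of independent nonpositive random variables (rv's) with finite second moments has a sub-Gaussian upper tail, so these links need no truncation.

Section 2 gives the notation and the one inequality that the proofs share. Sections 3 and 4 state the theorems and compare the proofs with earlier ones. Section 5 concludes. All proofs are in the Appendix.

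## 2. STOCHASTIC EQUICONTINUITY AND FINITE MAXIMA

Consider an array $\{W_{Tt}: t\le T,\ T\ge1\}$ of rv's with values in a Borel subset $\mathcal W$ of a Euclidean space. We write $W_t$ for $W_{Tt}$. Let $\mathcal M=\{f_\tau:\tau\in\mathcal T\}$ be a class of real functions on $\mathcal W$ with envelope $\bar M$, so that $|f|\le\bar M$ for all $f\in\mathcal M$.[2] Put

$$\nu_T(f)=\frac1{\sqrt T}\sum_{t=1}^T\big(f(W_t)-Ef(W_t)\big),\qquad \|f\|_T=\Big(\frac1T\sum_{t=1}^TEf^2(W_t)\Big)^{1/2}. \tag{2.1}$$

The two pseudometrics used by Andrews (1993) are

$$\rho(f,g)=\sup_{T\ge1}\|f-g\|_T,\qquad \bar\rho(f,g)=\sup_{t\le T,\,T\ge1}\big(E(f(W_t)-g(W_t))^2\big)^{1/2}. \tag{2.2}$$

Outer probability and outer expectation are denoted by $P^*$ and $E^*$.

**DEFINITION:** The sequence $\{\nu_T\}$ is *stochastically equicontinuous* under $\rho$ if, for each $\eta>0$,

$$\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ P^*\Big(\sup_{f,g\in\mathcal M:\ \rho(f,g)<\delta}|\nu_T(f)-\nu_T(g)|>\eta\Big)=0 .$$

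The definition under $\bar\rho$ is analogous.

Let $\mathcal D_{T\delta}=\{f-g: f,g\in\mathcal M,\ \|f-g\|_T<\delta\}$ be the class of small increments. Since $\|f-g\|_T\le\rho(f,g)\le\bar\rho(f,g)$, Markov's inequality shows that stochastic equicontinuity under both pseudometrics follows from

$$\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ E^*\sup_{d\in\mathcal D_{T\delta}}|\nu_T(d)|=0. \tag{2.3}$$

We establish (2.3) using the following classical bound. Below, $\sigma_1,\sigma_2,\dots$ are independent signs, each equal to $\pm1$ with probability $1/2$.

**LEMMA 1:** *Let $n\ge2$ and $r\ge0$. For each $i\le n$, let $Z_i=\sum_t(X_{it}-EX_{it})$ be a finite sum whose terms are independent and satisfy $\sum_tEX_{it}^2\le r^2$. Suppose either*

(a) *$X_{it}=\sigma_tc_{it}$ for constants $c_{it}$, or*

(b) *$X_{it}\le r/(\log n)^{1/2}$ for all $i$ and $t$.*

*Then $E\max_{i\le n}Z_i\le2r(\log n)^{1/2}$.*

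**COMMENT:** Condition (b) is one-sided, so it holds automatically for nonpositive summands. The exponential bounds behind it are well known; see Bennett (1962) and Maurer (2003).

## 3. STOCHASTIC EQUICONTINUITY VIA POSITIVE PARTS

For a distribution $Q$ on $\mathcal W$, let $N_2(\varepsilon,Q,\mathcal M)$ be the least number of closed $L^2(Q)$ balls of radius $\varepsilon$ that cover $\mathcal M$. The centers need not lie in $\mathcal M$, which only weakens Assumption A below. Define

$$N(\varepsilon)=\sup_QN_2\big(\varepsilon(Q\bar M^2)^{1/2},Q,\mathcal M\big), \tag{3.1}$$

where $Q$ ranges over the finitely supported distributions.

**ASSUMPTION A:** $\int_0^1(\log N(\varepsilon))^{1/2}d\varepsilon<\infty$.

**ASSUMPTION B:** $\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\bar M^{2+\gamma}(W_t)<\infty$ *for some* $\gamma>0$.

**ASSUMPTION C:** *Each row of the array is $m$-dependent, for a fixed $m\ge0$.*

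These are the assumptions of Andrews (1993, Thm. 1). Measurability is left tacit there. We use the following version, in which $d^+=\max(d,0)$.

**ASSUMPTION M:** *For all large $T$, all $\delta>0$, all $n\ge 1$, and all $e_1,\dots,e_n\in\{-1,1\}$, the function $(w_1,\dots,w_n)\mapsto\sup_{d\in\mathcal D_{T\delta}}|\sum_{i\le n}e_id^+(w_i)|$ is universally measurable.*

**THEOREM 1 (Pollard, Andrews):** *Assumptions* A–C *and* M *imply* (2.3). *In particular, $\{\nu_T\}$ is stochastically equicontinuous under $\rho$.*

**COMMENTS:** 1. Assumption M holds under each of the customary conventions:

- $\mathcal M$ is countable.
- Every member of $\mathcal M$ is a pointwise limit of a sequence from a fixed countable subclass. By Assumption B and dominated convergence, the supremum is then a countable one for large $T$.
- $\mathcal T$ is a Borel subset of a Polish space and $f_\tau(w)$ is jointly Borel. The upper level sets of the supremum are then analytic.

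Without Assumption M, the theorem still applies to every countable subclass of $\mathcal M$.

2. Some measurability condition is unavoidable. The Appendix gives a variant of an example of Durst and Dudley (1981) in which Assumptions A–C hold and stochastic equicontinuity fails.

3. The proof has three steps. The first is symmetrization, as in Pollard (1982) and Giné and Zinn (1984). The second is the chaining argument of Dudley (1967). The simplification is in the third step, which controls the sample norms.

Earlier proofs handle this step in one of two ways. The textbook route proves a uniform law of large numbers for the squared increments. This takes a truncation of the class, a covering bound for the squares, a second symmetrization, and a second maximal inequality. The route of Giné and Koltchinskii (2006) and van der Vaart and Wellner (2011, Thm. 2.1) symmetrizes the squares, applies the Ledoux–Talagrand contraction principle, and solves an implicit inequality involving the entropy integral. Unbounded classes then need a further argument. Here the third step consists of the pointwise bound (A.5) and its expectation (A.6).

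4. Bounding the random radius by the supremum itself is a known idea. The closest precedents concern indicator functions, for which $h^2=h$; see Massart and Nédélec (2006), Boucheron, Lugosi, and Massart (2013, Ch. 13), and Baraud (2016). The inequality $h^2\le h$ for $[0,1]$-valued classes is equally familiar. What we add is that passing to positive parts makes this device sufficient for the general theorem, with signed and unbounded functions.

5. The proof uses Assumption B only through the uniform integrability property (A.1). Hence $E\bar M^2(W_t)<\infty$ suffices when all the $W_{Tt}$ have the same distribution. The proof does not give the sharp local bounds of van der Vaart and Wellner (2011), or the version of the theorem under a Lindeberg condition. Neither is part of Andrews's statement.

## 4. STOCHASTIC EQUICONTINUITY VIA DECREASING BRACKETS

Let $N^B(\varepsilon)$ be the least number of pairs of functions $(a_i,b_i)$ with the following two properties. Each $f\in\mathcal M$ satisfies $|f-a_i|\le b_i$ for some $i$, and $Eb_i^2(W_t)\le\varepsilon^2$ for all $i$, $t$, and $T$.

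**ASSUMPTION D:** $\int_0^1(\log N^B(\varepsilon))^{1/2}d\varepsilon<\infty$.

The next result is Theorem 4 of Andrews (1993). It does not use Assumption M.

**THEOREM 2 (Ossiander, Pollard, Andrews):** *Assumptions* B–D *imply* (2.3). *In particular, $\{\nu_T\}$ is stochastically equicontinuous under $\bar\rho$. Moreover, $\mathcal M$ is totally bounded under $\bar\rho$.*

**COMMENTS:** 1. The usual proof uses the adaptive truncation of Bass (1985) and Ossiander (1987); see van der Vaart (1998, Lemma 19.34) and Pollard (2002). It chooses a threshold for each level and stops the chain, at each point of $\mathcal W$, when the bracket width first exceeds the threshold. It then bounds the truncated links and the remainders created at every level. The proof here uses a single cap and no stopping rule.

2. Nested brackets and one-sided exponential bounds are both standard. To our knowledge, they have not previously been combined to remove adaptive truncation. Bounds on upper tails are enough because $\mathcal D_{T\delta}=-\mathcal D_{T\delta}$.

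## 5. CONCLUSION

Each of the two stochastic equicontinuity theorems of Andrews (1993) follows from a single chain and an elementary bound for finite maxima. Under uniform entropy and routine measurability, positive parts remove the empirical process of squares. Under bracketing entropy, decreasing brackets remove adaptive truncation.

## APPENDIX

**PROOF OF LEMMA 1:** The case $r=0$ is trivial. Otherwise let $\lambda=(\log n)^{1/2}/r$. Each summand satisfies

$$Ee^{\lambda X_{it}}\le\exp(\lambda EX_{it}+\lambda^2EX_{it}^2).$$

In case (a), this follows from $\cosh x\le e^{x^2}$. In case (b), it follows from $e^x\le1+x+x^2$ for $x\le1$. By independence, $Ee^{\lambda Z_i}\le e^{\lambda^2r^2}=n$. Jensen's inequality gives $\exp(\lambda E\max_iZ_i)\le\sum_iEe^{\lambda Z_i}\le n^2$. Take logarithms. □

**NOTATION FOR BOTH THEOREMS:** Split $\{1,\dots,T\}$ into its residue classes modulo $m+1$. By Assumption C, the rv's in any one class $I$ are independent. Define

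$$P_Tf=\frac1T\sum_{t\in I}f(W_t),\qquad \nu(f)=\sqrt T\,(P_Tf-EP_Tf).$$

Since $\nu_T$ is the sum of $m+1$ such processes, it suffices to prove (2.3) for $\nu$. Note that $EP_Tf^2\le\|f\|_T^2$ and $EP_T|f|\le\|f\|_T$.

Let $F=2\bar M$ and $L_T(K)=\|F\,1(F>K)\|_T^2$. Since $F^21(F>K)\le K^{-\gamma}F^{2+\gamma}$, Assumption B gives

$$\lim_{K\to\infty}\limsup_{T\to\infty}L_T(K)=0,\qquad\text{and hence}\qquad\limsup_{T\to\infty}\|F\|_T<\infty. \tag{A.1}$$

Throughout, $T$ is large enough that $I$ is nonempty and $\|F\|_T<\infty$.

For $k\ge 0$, put $N_k=N(2^{-k})$ in the proof of Theorem 1 and $N_k=N^B(2^{-k-2})$ in the proof of Theorem 2. In both cases $N_k$ is nondecreasing. Let $\ell_k=(\log(2N_k))^{1/2}$. Comparison with the entropy integral over dyadic intervals gives

$$J_j=\sum_{k\ge j}2^{-k}\ell_k\to0\quad\text{as }j\to\infty. \tag{A.2}$$

**PROOF OF THEOREM 1:** Let

$$\mathcal H=\{d^+:d\in\mathcal D_{T\delta}\},\qquad S=E^*\sup_{h\in\mathcal H}|\nu(h)|.$$

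Each $h\in\mathcal H$ satisfies $0\le h\le F$ and $\|h\|_T<\delta$. In particular, $S<\infty$. Since $d=d^+-(-d)^+$, we have $E^*\sup_{d\in\mathcal D_{T\delta}}|\nu(d)|\le2S$. It therefore suffices to bound $S$.

*Step 1: Symmetrization.* Take a copy $\{W_t'\}$ of the data and signs $\{\sigma_t\}$, independent of the data and of each other. Let $R(h)=T^{-1/2}\sum_{t\in I}\sigma_th(W_t)$. Then

$$S\le E\sup_{h\in\mathcal H}\Big|\frac1{\sqrt T}\sum_{t\in I}\big(h(W_t)-h(W'_t)\big)\Big|\le2E\sup_{h\in\mathcal H}|R(h)|. \tag{A.3}$$

The first inequality is Jensen's. For the second, exchange $W_t$ and $W_t'$ whenever $\sigma_t=-1$, which preserves the joint distribution, and use the triangle inequality. Assumption M makes both suprema measurable and justifies Fubini's theorem here and below.

*Step 2: Chaining.* Fix the data. Write $\|f\|_W=(P_Tf^2)^{1/2}$ and $s=\sup_{h\in\mathcal H}\|h\|_W$. The seminorm $\|\cdot\|_W$ is a constant multiple of an $L^2(Q)$ seminorm with $Q$ finitely supported. So $\mathcal M$ is covered by $N_k$ balls of $\|\cdot\|_W$-radius $2^{-k}\|\bar M\|_W$.

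For $h=(f-g)^+\in\mathcal H$, define $h_k$ by replacing $f$ and $g$ with the centers of balls that contain them. As $h$ varies, $h_k$ ranges over at most $N_k^2$ functions. Since $x\mapsto x^+$ is 1-Lipschitz, $\|h-h_k\|_W\le2^{-k}\|F\|_W$. Thus $h_k(W_t)\to h(W_t)$ for $t\in I$, and for any $j$,

$$R(h)=R(h_j)+\sum_{k>j}R(h_k-h_{k-1}).$$

Here $\|h_j\|_W\le s+2^{-j}\|F\|_W$ and $\|h_k-h_{k-1}\|_W\le3\cdot2^{-k}\|F\|_W$. The functions that occur at level $k\ge j$, together with their negatives, number at most $(2N_k)^4$. Apply Lemma 1(a) at each level with $n=(2N_k)^4$, so that $(\log n)^{1/2}=2\ell_k$. Writing $E_\sigma$ for expectation over the signs, we get

$$E_\sigma\sup_{h\in\mathcal H}|R(h)|\le4\ell_js+12J_j\|F\|_W. \tag{A.4}$$

*Step 3: Positivity.* Let $K>0$. Since $0\le h\le F$, we have $h^2\le Kh+F^21(F>K)$. Therefore

$$s^2\le V,\qquad\text{where}\quad V=K\sup_{h\in\mathcal H}P_Th+P_T\big(F^21(F>K)\big). \tag{A.5}$$

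The variable $V$ is measurable by Assumption M. Also $P_Th=EP_Th+\nu(h)/\sqrt T\le\delta+\nu(h)/\sqrt T$, so

$$EV\le K\delta+L_T(K)+KS/\sqrt T. \tag{A.6}$$

By (A.3)–(A.6) and Jensen's inequality,

$$S\le24J_j\|F\|_T+8\ell_j\big(K\delta+L_T(K)\big)^{1/2}+8\ell_j\big(KS/\sqrt T\big)^{1/2}.$$

The last term is at most $S/2+32\ell_j^2K/\sqrt T$. As $S$ is finite,

$$S\le48J_j\|F\|_T+16\ell_j\big(K\delta+L_T(K)\big)^{1/2}+64\ell_j^2K/\sqrt T. \tag{A.7}$$

Take upper limits as $T\to\infty$, $\delta\downarrow0$, $K\to\infty$, and $j\to\infty$, in that order. By (A.1) and (A.2), the right-hand side tends to zero. □

**PROOF OF THEOREM 2:** Two functions covered by the same pair $(a_i,b_i)$ are within $2\varepsilon$ of each other under $\bar\rho$. This gives total boundedness.

Fix $j$, and set $\delta=2^{-j}$ and $K=2^{-j}\sqrt T/\ell_j$. Given $d=f-g\in\mathcal D_{T\delta}$ and $k\ge j$, choose pairs $(a,b)$ and $(a',b')$ that cover $f$ and $g$ from a fixed list of $N_k$ pairs with $\varepsilon=2^{-k-2}$. Let $u_k=(a+b)-(a'-b')$. As $d$ varies, $u_k$ ranges over at most $N_k^2$ functions. Moreover $0\le u_k-d\le2b+2b'$, so $\|u_k-d\|_T\le2^{-k}$.

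Define $v_k=\min(K,u_j,\dots,u_k)$. These functions decrease in $k$ and satisfy

$$0\le v_k-\min(d,K)\le u_k-d. \tag{A.8}$$

The links of the chain are $\Delta_j=v_j$ and $\Delta_k=v_k-v_{k-1}$ for $k>j$. We have $|\Delta_j|\le|u_j|$, and (A.8) gives $|\Delta_k|\le u_{k-1}-d$ for $k>j$. Hence

$$\|\Delta_k\|_T\le2^{1-k}\ \ (k\ge j),\qquad\Delta_j\le K,\qquad\Delta_k\le0\ \ (k>j).$$

The link $\Delta_k$ ranges over at most $n_k=\prod_{i=j}^k(2N_i)^4$ functions, and $(\log n_k)^{1/2}\le2\sum_{i=j}^k\ell_i$. Apply Lemma 1(b) to the summands $\Delta_k(W_t)/\sqrt T$, $t\in I$, with $n=n_k$ and $r=2^{1-k}$. Condition (b) holds for $k>j$ because the summands are nonpositive. It holds for $k=j$ because $K/\sqrt T=r/(\log n_j)^{1/2}$. Thus, for every $q\ge j$,

$$\sum_{k=j}^qE\max_d\nu(\Delta_k)\le8\sum_{k\ge j}2^{-k}\sum_{i=j}^k\ell_i=16J_j. \tag{A.9}$$

Now write

$$d=\sum_{k=j}^q\Delta_k-\big(v_q-\min(d,K)\big)+(d-K)^+.$$

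Any integrable $\phi\ge0$ satisfies $-\nu(\phi)\le\sqrt T\,EP_T\phi$ and $\nu(\phi)\le\sqrt T\,P_T\phi$. Using (A.8) and $d\le F$, we obtain

$$\sup_d\nu(d)\le\sum_{k=j}^q\max_d\nu(\Delta_k)+2^{-q}\sqrt T+\sqrt T\,P_T(F-K)^+. \tag{A.10}$$

The left-hand side equals $\sup_d|\nu(d)|$, because $\mathcal D_{T\delta}$ is symmetric. The right-hand side is measurable, because each maximum is over finitely many functions. Take expectations, use (A.9) and $(F-K)^+\le F^21(F>K)/K$, and let $q\to\infty$. This gives

$$E^*\sup_{d\in\mathcal D_{T\delta}}|\nu(d)|\le16J_j+2^j\ell_j\,L_T\big(2^{-j}\sqrt T/\ell_j\big). \tag{A.11}$$

Since $L_T(\cdot)$ is nonincreasing, (A.1) shows that the last term vanishes as $T\to\infty$. Now let $j\to\infty$ and use (A.2). □

**PROOF OF COMMENT 2 TO THEOREM 1:** By Zorn's lemma, there is a maximal family $\mathcal C$ of Lebesgue-null Borel subsets of $[0,1]$ that is totally ordered by inclusion. It contains the empty set. Its union $U$ has positive outer measure, since otherwise a null Borel set strictly containing $U$ would extend $\mathcal C$.

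Normalized Lebesgue outer measure is a probability measure on the relative Borel sets of $U$. Let $W_1,W_2,\dots$ be the coordinates of the product space $U^\infty$. They are iid rv's with values in $[0,1]$.

Take $\mathcal M=\{1_A:A\in\mathcal C\}$ and $\bar M=1$. Since $Q(1_A-1_B)^2=|Q(A)-Q(B)|$ for $A,B\in\mathcal C$, we have $N(\varepsilon)\le1+\varepsilon^{-2}$, even with centers in $\mathcal M$. So Assumptions A–C hold. Every $A\in\mathcal C$ has probability zero, so $\rho\equiv0$. Yet for every outcome, some $A\in\mathcal C$ contains all of $W_1,\dots,W_T$. For this set, $\nu_T(1_A)-\nu_T(1_\emptyset)=\sqrt T$. □

## Footnotes

[1] Nishiyama (2026) proposes a route to Donsker theorems that avoids chaining. We do not use it as a benchmark. As stated, Theorem 1.12(i) of that preprint implies $E\max_{i\le n}\log(1+Z_i^2)\le1$ for independent standard normal $Z_i$, which fails for large $n$.

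[2] Individual functions on $\mathcal W$, including envelopes and brackets, are Borel, and probability spaces are taken to be complete. Vector-valued classes are handled one coordinate at a time.
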